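# The Optimal Loss Bound for Online Metric Learning at Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The loss of an online metric learner is usually bounded by a multiple of the loss of a fixed Mahalanobis matrix, plus an additive term. For the LEGO algorithm of Jain, Kulis, Dhillon and Grauman, the proven multiple exceeds 2 and the additive term is proportional to a LogDet divergence. We find the smallest possible additive term, up to absolute constants, for every multiple in $(1,2]$, every dimension $d\ge4$ and every spectrum of the comparison matrix. It is an explicit function of the eigenvalues, and it can be exponentially smaller than the LogDet term. The upper bound is attained by a mixture of LEGO runs and needs no bound on the data or on the comparison matrix. The lower bound holds even for learners that know the spectrum. We also derive the minimax regret under a loss budget, both for a given spectrum and for a LogDet ball.

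## 1 Introduction

In online metric learning, a learner is shown pairs of points in $\mathbb R^d$, predicts their squared distance, and is then told a target value. Its total squared loss $L$ is compared with the loss $L_{A^*}$ of a fixed Mahalanobis matrix $A^*$. Jain, Kulis, Dhillon and Grauman [10] introduced the LEGO algorithm for this problem. Their Theorem 2.5 assumes data of squared length at most $R$, targets in $[0,R]$ and $0\prec A^*\prec I$. With step size $\eta$ and initial matrix $A_0$, it gives

$$L\le(1+\eta Y^2)L_{A^*}+\Big(\frac1\eta+Y^2\Big)D_{ld}(A^*,A_0),\qquad Y=\frac R2+\sqrt{\frac{R^2}4+\frac1\eta}.\tag{1.1}$$

Here $D_{ld}(A^*,A_0)=\sum_jh(\lambda_j)$, where $h(x)=x-1-\log x$ and $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $A_0^{-1}A^*$.

The leading constant in (1.1) exceeds 2 for every $\eta$. Later methods bring it down to 1, but they measure $A^*$ by a norm, a divergence or a parameter count. This leaves open how hard a given metric is to learn.

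We answer this question for the squared loss. For real $n\ge1$, define

$$\psi_n(x)=d\log\Big(1+\frac{n\,h(x)}d\Big)+\min(n,d)\,h(x)\,\mathbf 1[x<1],\qquad \Psi_n(A^*,A_0)=\sum_{j=1}^d\psi_n(\lambda_j).$$

Theorem 2.4 gives a learner for which

$$L\le\Big(1+\frac1n\Big)L_{A^*}+CR^2\big(1+\Psi_n(A^*,A_0)\big)\qquad\text{for all }A^*\succ0,$$

where $C$ is an absolute constant. The only assumption is that targets lie in $[0,R]$. Theorem 3.4 shows that, once the scale of $A_0$ is optimized, $\Psi_n$ has the best possible order for each spectrum separately. The table gives three cases up to constants, with $R=1$ and $\kappa\ge2$.

| Spectrum | $n\,D_{ld}$ | Optimal additive term |
|---|---|---|
| $(\kappa,1,\dots,1)$ | $n\kappa$ | $d\log(1+n\kappa/d)$ |
| $(1,\dots,1,1/\kappa)$ | $n\log\kappa$ | $d\log(1+n/d)+\min(n,d)\log\kappa$ |
| worst case with $D_{ld}\le D$, where $D\ge1$ | $nD$ | $d^2\log(1+nD/d^2)+\min(n,d)D$ |

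These results concern loss, and we do not claim that the optimal learner runs in polynomial time. At LEGO's own cost of $O(d^2)$ per step, we show that clipping its predictions replaces $Y$ by $R$ in (1.1).

### 1.1 Related Work

POLA [17] and the online version of ITML [7] preceded LEGO. The closest later work is by Kulis and Bartlett [13], who prove regret bounds of order $\sqrt T$ over $T$ rounds for implicit updates and apply their framework to metric learning.

The problem is also linear regression in $d(d+1)/2$ variables. For bounded data, gradient descent gives an additive term of order $n\|A^*\|_F^2$ [4]. Second-order methods give regret of order $d^2$ times a logarithm of $T$ [1, 19] or of $L_{A^*}$ [15]. Exponential weights over a cover gives regret $\tilde O(rd)$ for bounded matrices of rank $r$ [14]. Section 2.2 recovers bounds of all three kinds from Theorem 2.4. For unbounded data, Chen et al. [5] show that linear regression in two or more dimensions admits no sublinear regret that is uniform over comparators. For metrics, we determine the necessary dependence on the comparator. We know of no earlier matching upper and lower bounds for a prescribed spectrum.

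Several of our tools are borrowed. The base update and its potential argument come from [10], and the averaging rule from [12]. Heavy-tailed priors that adapt to sparsity or rank appear in [9, 6]. The device of repeating a query and following the majority of random labels comes from [2], and lower bounds for the squared loss through shattered trees are developed in [16, 11]. The new ingredients are a prior suited to the LogDet geometry and two constructions that hide signs at many scales in a matrix of prescribed spectrum.

## 2 Online Metric Learning

This section defines the learner and proves the upper bound. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

### 2.1 Formulation and Algorithm

In round $t$ the learner sees the difference $z_t\in\mathbb R^d$ of two points, predicts $\hat y_t$, and receives $y_t\in[0,R]$. With $\ell(a,y)=\frac12(a-y)^2$, we put

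$$L=\sum_t\ell(\hat y_t,y_t),\qquad L_A=\sum_t\ell(z_t^TAz_t,y_t).$$

Replacing $z,y,A$ by $A_0^{1/2}z/\sqrt R$, $y/R$, $A_0^{-1/2}AA_0^{-1/2}$ divides all losses by $R^2$. We therefore take $R=1$ and $A_0=I$ in the definitions and proofs. Rounds with $z_t=0$ are handled by predicting 0.

**Clipped LEGO.** Let $\eta=1/n$ and start from $A_1=B\succ0$. In round $t$, compute $p=z_t^TA_tz_t$ and predict $\min(p,1)$. Then apply the update of [10]:

$$A_{t+1}=\operatorname*{argmin}_{A\succ0}\ D_{ld}(A,A_t)+\eta\,\ell(z_t^TAz_t,y_t).$$

With $\bar y=z_t^TA_{t+1}z_t$, the optimality condition and the Sherman–Morrison formula give

$$A_{t+1}^{-1}=A_t^{-1}+\eta(\bar y-y_t)z_tz_t^T,\qquad \frac1{\bar y}=\frac1p+\eta(\bar y-y_t).\tag{2.1}$$

Write $\hat y_t^B$ for the predictions of this run, $L^B$ for its loss, and $L^B_{<t}$ for its loss before round $t$.

**The prior.** The map $F(A)=A-A^{-1}$ is a bijection from positive definite matrices to symmetric matrices. Let $N=\max(n,d)$ and $\tau=\sqrt{d/N}$. Draw an integer $k\ge0$ with probability $2^{-k-1}$. Then draw $a_1,b_1,\dots,a_k,b_k\in\mathbb R^d$ independently from the density $(1+\|a\|)^{-d-1}/\omega_d$, where $\omega_d$ is the volume of the unit ball. Let $\pi$ be the law of

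$$B=F^{-1}\Big(\frac\tau2\sum_{j=1}^k(a_jb_j^T+b_ja_j^T)\Big).\tag{2.2}$$

**The learner.** Mixed LEGO predicts

$$\hat y_t=\frac{\int\hat y_t^B\,e^{-L^B_{<t}}\,d\pi(B)}{\int e^{-L^B_{<t}}\,d\pi(B)}.$$

### 2.2 Analysis

Let $g(x)=\min\{|x-1|,(x-1)^2\}$. We use the elementary inequalities

$$h\ge g/4\ \text{ on }(0,\infty),\qquad h\le g\ \text{ on }[1/3,\infty),\qquad x\le2h(x)+2,\qquad \psi_n\le2nh.\tag{2.3}$$

We first bound the loss of a single run, and then show that $\pi$ gives enough weight to good starting matrices.

**Lemma 2.1.** *For all $A^*,B\succ0$, we have $L^B\le(1+1/n)L_{A^*}+(n+1)D_{ld}(A^*,B)$.*

*Proof.* Fix a round and write $y=y_t$, $\hat y=\min(p,1)$ and $r=z_t^TA^*z_t$. By (2.1) and the convexity of $\ell$,

$$\begin{aligned}D_{ld}(A^*,A_t)-D_{ld}(A^*,A_{t+1})&=\log(p/\bar y)-\eta(\bar y-y)r\\&=h(\bar y/p)+\eta(\bar y-y)(\bar y-r)\\&\ge h(\bar y/p)+\eta\ell(\bar y,y)-\eta\ell(r,y).\end{aligned}$$

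We claim that $h(\bar y/p)+\eta\ell(\bar y,y)\ge\frac\eta{1+\eta}\ell(\hat y,y)$. By (2.1), $\bar y$ lies between $p$ and $y$. If $\bar y>1$, then $\hat y=1$ and $\ell(\bar y,y)\ge\ell(\hat y,y)$, which suffices. If $\bar y\le1$, then

$$h(\bar y/p)\ge h(\bar y/\hat y)\ge\tfrac12(\bar y-\hat y)^2,$$

because $-\log$ is 1-strongly convex on $(0,1]$. The claim then follows from $a^2+\eta b^2\ge\frac\eta{1+\eta}(a+b)^2$.

Summing over rounds gives $\frac\eta{1+\eta}L^B\le\eta L_{A^*}+D_{ld}(A^*,B)$. □

In the original units, Lemma 2.1 is (1.1) with $R$ in place of $Y$.

**Lemma 2.2.** *Let $A,\tilde A,B\succ0$.*

*(a) $D_{ld}(A,B)\le\frac14\|F(A)-F(B)\|_F^2$.*

*(b) If $A\preceq K\tilde A$ with $K\ge1$, then $D_{ld}(A,B)\le5D_{ld}(A,\tilde A)+5K\,D_{ld}(\tilde A,B)$.*

*Proof.* For (a), note that $D_{ld}(A,B)+D_{ld}(B,A)=\langle A-B,\,B^{-1}-A^{-1}\rangle$, and apply $\langle X,X'\rangle\le\frac14\|X+X'\|_F^2$.

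For (b), a congruence reduces to $\tilde A=I$. Then

$$D_{ld}(A,B)=D_{ld}(A,I)+D_{ld}(I,B)+\operatorname{tr}[(A-I)(B^{-1}-I)].$$

Let $a_i$ and $p_j$ be the eigenvalues of $A$ and $B^{-1}$. The trace equals $\sum_{ij}w_{ij}(a_i-1)(p_j-1)$ for a doubly stochastic matrix $w$. For $0<a\le K$ and $p>0$, the product $(a-1)(p-1)$ is at most $Kg(p)$ if $p\ge2$, at most $g(a)$ if $p<2\le a$, and at most $(g(a)+g(p))/2$ otherwise. By (2.3), the trace is at most $4D_{ld}(A,I)+4KD_{ld}(I,B)$. □

**Lemma 2.3.** *For every $A^*\succ0$ there is a distribution $\rho$ with*

$$n\,\mathbb E_{B\sim\rho}D_{ld}(A^*,B)+\mathrm{KL}(\rho\|\pi)\lesssim1+\Psi_n(A^*,I).$$

*Proof.* Write $A^*=\sum_j\lambda_jv_jv_j^T$ with orthonormal $v_j$. Put $\Psi=\Psi_n(A^*,I)$ and $u_j=nh(\lambda_j)/d$. Let

$$J=\{j:u_j\ge1\}\ \text{ if }n\ge d,\qquad J=\{j:u_j\ge1,\ \lambda_j>1\}\ \text{ if }n<d.$$

Each $j\in J$ has $\psi_n(\lambda_j)\ge d\log2$, so $d|J|\lesssim\Psi$.

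Define $\tilde A=\sum_j\mu_jv_jv_j^T$, where $\mu_j=n\lambda_j/N$ for $j\in J$ and $\mu_j=1$ otherwise. If $j\notin J$, then either $u_j<1$, or $n<d$ and $\lambda_j<1$. In both cases $nh(\lambda_j)\le2\psi_n(\lambda_j)$ and $\lambda_j\le4N/n$. Since also $nh(N/n)\le d$, we obtain

$$A^*\preceq\frac{4N}n\tilde A,\qquad nD_{ld}(A^*,\tilde A)\le2\Psi+d|J|.\tag{2.4}$$

For $j\in J$, let $x_j=(\mu_j-1/\mu_j)/\tau$ and $\delta_j=1/(1+|x_j|)$. Draw $a_j$ uniformly from the ball of radius 1 about $x_jv_j$, and $b_j$ uniformly from the ball of radius $\delta_j$ about $v_j$, all independently. Let $\rho$ be the law of (2.2) with these $|J|$ pairs.

The matrices $a_jb_j^T$ are independent with means $x_jv_jv_j^T$, and

$$\mathbb E\|a_jb_j^T-x_jv_jv_j^T\|_F^2\le(x_j^2+1)(1+\delta_j^2)-x_j^2\le2.$$

Hence $\mathbb E\|F(B)-F(\tilde A)\|_F^2\le2\tau^2|J|$. Lemma 2.2 and (2.4) now give

$$n\,\mathbb E D_{ld}(A^*,B)\le5(2\Psi+d|J|)+10N\tau^2|J|\lesssim\Psi.$$

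Relative entropy does not increase under the map (2.2). Comparing the densities of the vectors therefore gives

$$\mathrm{KL}(\rho\|\pi)\le(|J|+1)\log2+\sum_{j\in J}\Big[(d+1)\log(2+|x_j|)+d\log(1+|x_j|)+(d+1)\log3\Big].$$

It remains to check that $d\log(2+|x_j|)\lesssim\psi_n(\lambda_j)$ for $j\in J$. Recall that $u_j\ge1$.

- If $n<d$, then $\tau=1$ and $\mu_j\ge1$, so $|x_j|\le\mu_j\le2u_j+2$.
- If $n\ge d$ and $\lambda_j\ge1/2$, then $|x_j|\le3\sqrt{n/d}\,|\lambda_j-1|\le6\sqrt{u_j}+12u_j$ by (2.3).
- If $n\ge d$ and $\lambda_j<1/2$, then $h(\lambda_j)\ge1/8$, so $|x_j|\le\sqrt{n/d}/\lambda_j\le\sqrt{8u_j}\,e^{1+h(\lambda_j)}$. In this case $\psi_n(\lambda_j)=d\log(1+u_j)+d\,h(\lambda_j)$.

Each case gives the required bound. □

**Theorem 2.4.** *There is an absolute constant $C$ with the following property. For all $d\ge1$, $n\ge1$ and $A_0\succ0$, and every sequence with targets in $[0,R]$, Mixed LEGO satisfies*

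$$L\le\Big(1+\frac1n\Big)L_{A^*}+CR^2\big(1+\Psi_n(A^*,A_0)\big)\qquad\text{for all }A^*\succ0.$$

*Proof.* For $y\in[0,1]$, the function $e^{-\ell(\cdot,y)}$ is concave on $[0,1]$. Apply Jensen's inequality in each round and telescope. For every distribution $\rho$ this gives

$$L\le-\log\int e^{-L^B}d\pi(B)\le\mathbb E_\rho L^B+\mathrm{KL}(\rho\|\pi).$$

Now apply Lemmas 2.1 and 2.3. □

The parameter $n$ and the scale of $A_0$ need not be chosen in advance.

**Corollary 2.5.** *A single learner satisfies, for all $n\ge1$, $c>0$ and $A^*\succ0$,*

$$L\le\Big(1+\frac1n\Big)L_{A^*}+O(R^2)\Big(\Psi_n(A^*,cA_0)+\log(2+\log n)+\log(2+nd|\log c|)\Big).$$

*Proof.* Use the same averaging rule on copies of Mixed LEGO with $n=2^a$ and reference matrix $e^{i/(nd)}A_0$, for integers $a\ge0$ and $i$. Give them prior weights proportional to $(1+a)^{-2}(1+|i|)^{-2}$. Rounding $n$ up to a power of 2 at most doubles $\Psi_n$. Rounding $c$ up to the grid adds at most 1 to the left side of Lemma 2.3, because $D_{ld}(A,e^uB)\le D_{ld}(A,B)+du$ for $u\ge0$. The prior weights account for the two logarithms. □

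Two remarks concern the setting of [10], where $\|z_t\|^2\le R$ and $A^*\preceq I$.

First, the learner can then predict with an actual Mahalanobis matrix. Before each round, replace each run's $A_t$ by the minimizer of $D_{ld}(\cdot,A_t)$ over $\{0\prec A\preceq I\}$. By the Pythagorean inequality for Bregman projections, this does not increase $D_{ld}(A^*,A_t)$, so the proofs still apply. No clipping occurs, and the mixture predicts with the weighted average of the runs' matrices.

Second, one may run the learner with $A_0=I$ on the targets $y_t+\|z_t\|^2\in[0,2R]$ and subtract $\|z_t\|^2$ from its predictions. Comparing with $I+A^*$ gives an additive term of order

$$R^2\Big(1+d\sum_j\log\big(1+n\lambda_j(A^*)^2/d\big)\Big).$$

For $A^*$ of rank $r$, the second summand is at most each of

$$n\|A^*\|_F^2,\qquad d^2\log\big(1+n\|A^*\|_F^2/d^2\big),\qquad rd\log(1+n/d).$$

These are the three kinds of bound recalled in Section 1.1. For singular $A^*$, the bound (1.1) is infinite.

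## 3 Matching Lower Bounds

We now show that no learner improves on $\Psi_n$ at any spectrum. Take $R=1$. For a class $\mathcal C$ of matrices, define the optimal additive term

$$V_n(\mathcal C)=\inf_{\text{learners}}\ \sup_{\text{sequences},\ A\in\mathcal C}\big[L-(1+1/n)L_A\big].$$

Learners may know $\mathcal C$ and may predict any real number. We take them to be deterministic, since replacing a random prediction by its mean does not increase the expected loss.

The value $V_n(\mathcal C)$ is nondecreasing in $n$ and in $\mathcal C$, and is unchanged when $\mathcal C$ is multiplied by a positive scalar. It does not increase when every matrix is replaced by its leading principal submatrix of a fixed size, since queries can be confined to those coordinates. For block-diagonal classes,

$$V_n(\mathcal C_1\oplus\mathcal C_2)\ge V_n(\mathcal C_1)+V_n(\mathcal C_2),\tag{3.1}$$

because the adversary can play the two blocks in turn.

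### 3.1 Background: From Hidden Signs to Loss

We use two standard facts.

- A $k\times l$ matrix with independent centered entries bounded by $b$ has expected operator norm $O(b(\sqrt k+\sqrt l))$ [18, Section 4.4].
- If $\phi$ is a function of independent variables and $\phi^{(a)}$ is its value after variable $a$ is resampled, then $\operatorname{Var}\phi\le\sum_a\mathbb E(\phi^{(a)}-\phi)_+^2$. This is the Efron–Stein inequality [3, Theorem 3.1].

The next lemma adapts the majority argument of [2] to our setting.

**Lemma 3.1.** *Let $(\epsilon_t)$ be finitely many independent uniform signs, and let $M$ be a symmetric matrix depending on them. Let $z_t$ and $p_t\in[1/4,8]$ depend only on $\epsilon_1,\dots,\epsilon_{t-1}$, and let $\gamma_t\in(0,1/(8\sqrt n)]$ be constants. Suppose that $\Pr(M\in\mathcal C)\ge0.99$ and*

$$\mathbb E\,(z_t^TMz_t-p_t-\gamma_t\epsilon_t)^2\le\gamma_t^2/10\quad\text{for all }t.$$

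*Then $V_n(\mathcal C)\gtrsim n\sum_t\gamma_t^2$.*

*Proof.* Let $n'$ be the largest odd integer not exceeding $\max(1,n/6)$, so that $n'\ge n/18$. Let $s$ be the expected absolute value of a sum of $n'$ independent uniform signs. Hölder's inequality with the second and fourth moments gives $s\ge\sqrt{n'/3}$. Put $\sigma_t=\gamma_tn'/s$, so that $\sigma_t^2\le3n'\gamma_t^2<1/16$.

In stage $t$, present $z_t$ for $n'$ rounds, with targets $p_t+\sigma_t\omega$ for fresh uniform signs $\omega$. Let $\epsilon_t$ be the majority of these signs. The targets lie in $[0,9]$, and rescaling to $[0,1]$ costs a factor of 81. Write $G=\{M\in\mathcal C\}$, $\Gamma=\sum_t\gamma_t^2$ and $\Sigma=\sum_t\sigma_t^2$.

A prediction $p_t+u$ has loss $\sigma_t^2/2+(u^2/2-u\sigma_t\omega)$. Let $X_t$ be the sum of the terms in parentheses over stage $t$. Since $\cosh x\le e^{x^2/2}$, we have $\mathbb Ee^{-X_t/\sigma_t^2}\le1$. Jensen's inequality then gives $\mathbb E[X_t\mid G]\ge\sigma_t^2\log0.99$. Therefore

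$$\mathbb E[L\mid G]\ge\frac{n'}2(\Sigma-0.07\,\Gamma).$$

Given all the $\epsilon$'s, a target in stage $t$ has mean $p_t+\gamma_t\epsilon_t$ and variance $\sigma_t^2-\gamma_t^2$. Therefore

$$\mathbb E[L_M\mid G]\le\frac{n'}2\Big(\Sigma-\Gamma+\frac{\Gamma}{9.9}\Big)\le\frac{n'}2(\Sigma-0.89\,\Gamma).$$

If $n'=1$, then $\Sigma=\Gamma$. Otherwise $\Sigma\le n\Gamma/2$. In both cases $(\Sigma-0.89\,\Gamma)/n\le\Gamma/2$, so

$$\mathbb E[L-(1+1/n)L_M\mid G]\ge0.16\,n'\Gamma.$$

Some outcome in $G$ attains at least this value. □

### 3.2 Hiding Signs in a Metric

For a list $\nu=(\nu_1,\dots,\nu_k)$ of positive numbers and $m\ge k$, define $\mathcal C_m(\nu)$ as follows. It consists of the symmetric $m\times m$ matrices whose eigenvalues can be listed so that the $i$th lies between 1 and $\nu_i$ for $i\le k$, and the rest equal 1.

Both constructions below store signs as the digits of a matrix $H$. The number $\theta>0$ is a sufficiently small absolute constant, and the constants in $O(\theta)$ and $O(\theta^4/k)$ do not depend on it. When a sign in column $j$ is queried, $\hat H$ denotes the part of $H$ formed by the earlier signs, and $r=(H-\hat H)e_j$. Given the earlier signs, the entries of $H$ are independent.

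**Lemma 3.2.** *Let $k\le\min(n,l)$. If $\nu_1,\dots,\nu_k$ are all at least 1 or all at most 1, then*

$$V_n(\mathcal C_{k+l}(\nu))\gtrsim l\sum_{i=1}^k\log\big(1+n\,g(\nu_i)/l\big).$$

*Proof.* Discard any $\nu_i$ equal to 1. Let $\alpha_i=(\nu_i-1)/2$ and $\beta_i=|\alpha_i|/\sqrt{1+|\alpha_i|}$. Then $\beta_i^2\ge g(\nu_i)/6$ and $|\alpha_i|\le\beta_i^2+\beta_i$. For a large integer $Q$, define a $k\times l$ matrix $H$ and a matrix $M$ by

$$H_{ij}=\frac1{\sqrt l}\sum_{q=1}^Q\theta^q\epsilon_{ijq},\qquad M=I+[I\ \ H]^T\operatorname{diag}(\alpha)\,[I\ \ H].$$

We have $\mathbb E\|H\|=O(\theta)$, so $\|H\|\le1$ with probability at least 0.99. On that event $\|[I\ \ H]\|^2\le2$, and the min–max principle gives $M\in\mathcal C_{k+l}(\nu)$.

Order the signs by nonincreasing value of $w=\beta_i\theta^q/\sqrt l$. For the sign $\epsilon_{ijq}$, put

$$u=\min(w,\theta/\sqrt n),\qquad s=u/w,\qquad \xi=\frac{\operatorname{sign}\alpha_i}{\sqrt{1+|\alpha_i|}},\qquad z=(\xi e_i-s\hat He_j,\ se_j).$$

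Then

$$z^TMz=\|z\|^2+\alpha_i\xi^2+2s\beta_ir_i+Z,\qquad Z=\sum_{a=1}^k\alpha_as^2r_a^2.$$

The ordering gives $s\beta_a|r_a|\le2u$ for all $a$. Also $|r_a|\le2\theta/\sqrt l$ and $s\le1$. Hence each term of $Z$ has absolute value at most

$$4u^2+4u\theta/\sqrt l\le8\theta u/\sqrt k.$$

It follows that $|Z|\le8\theta^2$, and that the variance of $Z$ given the earlier signs is at most $64\theta^2u^2$. Moreover, $|2s\beta_ir_i-2u\epsilon_{ijq}|\le4\theta u$.

Take $\gamma=2u$ and $p=\|z\|^2+\alpha_i\xi^2+\mathbb E[Z\mid\text{earlier signs}]$. The error $z^TMz-p-\gamma\epsilon_{ijq}$ has $L^2$ norm at most $6\theta\gamma$. Since $\|\hat He_j\|\le2\theta$ and $\alpha_i\ge-1/2$,

$$p=\frac{1+\alpha_i}{1+|\alpha_i|}+s^2+O(\theta)\in[1/4,8].$$

Thus Lemma 3.1 applies, with

$$n\sum\gamma^2=4\theta^2l\sum_{i=1}^k\sum_{q=1}^Q\min\big(1,\ \theta^{2q-2}n\beta_i^2/l\big).$$

For large $Q$, the inner sum is $\gtrsim\log(1+n\beta_i^2/l)$. □

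Since $g\le1$ on $(0,1]$, Lemma 3.2 does not capture the cost of very small eigenvalues. That requires a second construction.

**Lemma 3.3.** *Let $l\le k\le n$ and $\nu_1,\dots,\nu_l\le1/3$. Then $V_n(\mathcal C_{k+l}(\nu))\gtrsim k\sum_{j}\log(1/\nu_j)$.*

*Proof.* By monotonicity we may assume $n=k$. Let $b_j=3\nu_j\le1$ and $b=\operatorname{diag}(b_j)$. Let $Q_j$ be the largest integer $q$ with $\theta^{2-2q}b_j\le1$, so that $Q_j\ge1$ and $Q_j\gtrsim\log(1/\nu_j)$. Define a $k\times l$ matrix $H$ and matrices $W,M$ by

$$H_{ij}=\frac1{\sqrt k}\sum_{q=1}^{Q_j}\theta^q\epsilon_{ijq},\qquad W=b^{-1/2}[H^T\ \ I],\qquad M=(I+W^TW)^{-1}.$$

Again $\|H\|\le1$ with probability at least 0.99. On that event $M\in\mathcal C_{k+l}(\nu)$, because $1/(1+2/b_j)\ge\nu_j$. The ridge regression identity gives, for $z=(x,x')$,

$$z^TMz=\min_v\ \|x-Hv\|^2+\|x'-v\|^2+v^Tbv.$$

Order the signs by increasing $q$. For $\epsilon_{ijq}$, put $s=\theta^{1-q}$ and $z=(s\hat He_j-e_i,\ s(1+b_j)e_j)$. Substituting $se_j+v$ for $v$ yields

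$$z^TMz=1+s^2b_j(1+b_j)+2sr_i+\phi,$$

$$\phi=\min_v\ \|sr+Hv\|^2+2e_i^THv+v^T(I+b)v.$$

All entries of $H$ and of $sr$ are bounded by $2\theta/\sqrt k$, so $\|sr\|\le2\theta$ and $\|H^Te_i\|\le2\theta$. Let $v$ be the minimizer and put $\zeta=sr+Hv$. Comparison with $v=0$ gives

$$\|\zeta\|^2+\|v\|^2-4\theta\|v\|\le\phi\le4\theta^2.$$

Hence $|\phi|\le4\theta^2$, $\|\zeta\|\le3\theta$ and $\|v\|\le5\theta$ for every choice of signs.

Condition on the earlier signs and resample one entry $H_{aa'}$. This changes the entry by at most $\Delta=4\theta/\sqrt k$. If $a'=j$, it also changes $sr_a$ by at most $\Delta$. With $v$ held fixed, only coordinate $a$ of $\zeta$ moves, and it moves by at most $\delta_{a'}=\Delta(|v_{a'}|+\mathbf 1[a'=j])$. So $\phi$ increases by at most

$$2|\zeta_a|\delta_{a'}+\delta_{a'}^2+2\Delta|v_{a'}|\,\mathbf 1[a=i].$$

Since $\sum_{a'}\delta_{a'}^2\le2\Delta^2$, the squares of these bounds, summed over $a$ and $a'$, total at most

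$$3\big(8\|\zeta\|^2\Delta^2+4k\Delta^4+4\Delta^2\|v\|^2\big)=O(\theta^4/k).$$

By the Efron–Stein inequality, the conditional variance of $\phi$ is $O(\theta^4/k)$.

Take $\gamma=2\theta/\sqrt k$ and $p=1+s^2b_j(1+b_j)+\mathbb E[\phi\mid\text{earlier signs}]$. Then $p\in[1/4,8]$, because $s^2b_j\le1$. Also $|2sr_i-\gamma\epsilon_{ijq}|\le2\theta\gamma$. The error $z^TMz-p-\gamma\epsilon_{ijq}$ therefore has $L^2$ norm $O(\theta)\gamma$. Lemma 3.1 applies, with $k\sum\gamma^2=4\theta^2k\sum_jQ_j$. □

### 3.3 Optimality for Every Spectrum

For $\lambda_1\ge\dots\ge\lambda_d>0$, let $\mathcal O(\lambda)$ be the set of symmetric matrices with exactly these eigenvalues. Put

$$\bar\Psi_n(\lambda)=\inf_{c>0}\sum_j\psi_n(\lambda_j/c).$$

**Theorem 3.4.** *For all $d\ge4$, $n\ge1$ and $\lambda$,*

$$V_n(\mathcal O(\lambda))\asymp\bar\Psi_n(\lambda).$$

*Proof.* Write $V=V_n(\mathcal O(\lambda))$.

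*Upper bound.* Fix $c$ and let $\Psi=\sum_j\psi_n(\lambda_j/c)$. If $\Psi\ge\log2$, use Theorem 2.4 with $A_0=cI$. Otherwise $nh(\lambda_j/c)\le d$ for all $j$, so $n\sum_jh(\lambda_j/c)\le2\Psi$. Lemma 2.1 with $B=cI$ then gives $V\le4\Psi$.

*Reduction.* Let $m=\lfloor d/2\rfloor$ and rescale so that $\lambda_{m+1}=1$. For $j\le m$, take any $\mu_j\in[\lambda_{d+1-j},\lambda_j]$. The span of $e_j$ and $e_{d+1-j}$ contains a unit vector on which the quadratic form of $\operatorname{diag}(\lambda)$ equals $\mu_j$. These vectors have disjoint supports. Hence every symmetric matrix with eigenvalues $\mu$ is a leading principal submatrix of a member of $\mathcal O(\lambda)$. (This is a simple case of the converse to interlacing [8].) Consequently

$$V\ge V_n(\mathcal C_m(\lambda_1,\dots,\lambda_m)),\qquad V\ge V_n(\mathcal C_m(\lambda_d,\dots,\lambda_{d+1-m})).$$

A class $\mathcal C_m(\nu)$ contains any direct sum of such classes built from disjoint sublists of $\nu$ with total dimension at most $m$, padded by an identity block. So (3.1) is available. Put $k=\lfloor\min(n,m/2)\rfloor$, and note that $k\asymp\min(n,d)$.

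*Small eigenvalues.* Form $\lfloor m/(2k)\rfloor$ blocks of dimension $2k$, each using $k$ of the smallest eigenvalues. Together they use at least $m/4$ eigenvalues. Let $f(x)=\mathbf 1[x\le1/3]\log(1/x)$. In each block, average the bounds of Lemma 3.2 (with $l=k$) and Lemma 3.3. Each eigenvalue $x$ that is used contributes at least a constant times

$$k\log(1+ng(x)/k)+kf(x).$$

This quantity is $\gtrsim\psi_n(x)$. To see this, note that on $(0,1]$ we have $h\le g+f$, $h\le3g(1+f)$ and $g\le2\log(1+ng/k)$. For $n\le d$, use $\psi_n\le2n(g+f)$. For $n>d$, use $\psi_n\le d\log(1+3ng/d)+d(g+2f)$.

Since $\psi_n$ decreases on $(0,1]$, we conclude that

$$V\gtrsim\sum_{j>m}\psi_n(\lambda_j).\tag{3.2}$$

*The $k$ largest eigenvalues.* Lemma 3.2 with $l=m-k\asymp d$ gives

$$V\gtrsim\sum_{j\le k}\psi_n(\lambda_j).\tag{3.3}$$

If $k>m/4$, this sum is at least a quarter of $\sum_{j\le m}\psi_n(\lambda_j)$, and the theorem follows with $c=1$. Assume from now on that $k\le m/4$. Then $n<m/2$ and $k=\lfloor n\rfloor$.

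*The remaining large eigenvalues.* Let $S=\sum_{k<j\le m}h(\lambda_j)$. We claim that

$$V\gtrsim nd\log(1+S/d).\tag{3.4}$$

Assume $S>0$. Put $a_0=\lfloor m/(4k)\rfloor$, $g_a=g(\lambda_{ak})$ and $S'=k\sum_{a\le a_0}g_a$. The $g_a$ are nonincreasing for $a\le m/k$, and $a_0\ge m/(8k)$. So $S\le k\sum_{a\le m/k}g_a\le8S'$.

For each $a\le a_0$, form a block with eigenvalues $\lambda_{(a-1)k+1},\dots,\lambda_{ak}$ and dimension $k+l_a$, where

$$l_a=k+\lfloor l_a^*\rfloor,\qquad l_a^*=\frac{mkg_a}{2S'}.$$

The total dimension is at most $2ka_0+m/2\le m$. The function $l\mapsto l\log(1+x/l)$ is nondecreasing and $l_a\ge l_a^*$. Lemma 3.2 and (3.1) therefore give

$$V\gtrsim\sum_akl_a\log\Big(1+\frac{ng_a}{l_a}\Big)\ge\sum_akl_a^*\log\Big(1+\frac{2nS'}{mk}\Big)\ge\frac{km}2\log\Big(1+\frac{2S'}m\Big).$$

This proves (3.4).

*Choice of scale.* If $S\le d$, take $c=1$. Then $\sum_{k<j\le m}\psi_n(\lambda_j)\le nS\lesssim V$ by (3.4), and (3.2) and (3.3) cover the other terms.

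If $S>d$, take $c=S/d>1$. We use $\psi_n\le2nh$, the monotonicity of $\psi_n$ on $[1,\infty)$, and $n\le d$. These give

$$\psi_n(\lambda_j/c)\le2n\log c+\begin{cases}\psi_n(\lambda_j),&j\le k,\\2n\lambda_j/c,&k<j\le m,\\2\psi_n(\lambda_j),&j>m.\end{cases}$$

By (2.3), $\sum_{k<j\le m}\lambda_j\le2S+2m\le3cd$. Hence

$$\bar\Psi_n(\lambda)\le2nd\log c+6nd+\sum_{j\le k}\psi_n(\lambda_j)+2\sum_{j>m}\psi_n(\lambda_j)\lesssim V$$

by (3.2)–(3.4). □

The first two rows of the table in Section 1 follow from (3.3) and (3.2), together with the upper bound at $c=1$.

## 4 Minimax Regret

The optimal additive terms also determine the optimal regret. Keep $R=1$. Let $\mathcal R(\mathcal C,\Lambda)$ be the infimum over learners of the supremum of $L-L_A$, taken over all sequences and all $A\in\mathcal C$ with $L_A\le\Lambda$. Let $\mathcal B_D=\{A:D_{ld}(A,A_0)\le D\}$.

**Corollary 4.1.** *Let $d\ge4$.*

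*(a) If $\Lambda\ge\max(1,\bar\Psi_1(\lambda))$, then*

$$1+\mathcal R(\mathcal O(\lambda),\Lambda)\asymp1+\inf_{n\ge1}\big(\Lambda/n+\bar\Psi_n(\lambda)\big).$$

*(b) If $\Lambda\ge D\ge1$, then*

$$1+\mathcal R(\mathcal B_D,\Lambda)\asymp\min\Big\{\sqrt{D\Lambda},\ \ dD+d^2\log\big(2+D\Lambda/d^4\big)\Big\}.$$

*Proof.* Both classes are compact and satisfy $V_1\lesssim\Lambda$. For any such class we show that

$$1+\mathcal R\asymp1+\inf_{n\ge1}(\Lambda/n+V_n).\tag{4.1}$$

The inequality $\mathcal R\le\Lambda/n+V_n$ follows from the definitions. For the converse, take a learner with predictions in $[0,1]$ and regret at most $r$ under the budget $\Lambda$. Restart it whenever the least loss in the class since the last restart exceeds $\Lambda$. Each epoch has regret at most $r+\frac12$, and at most $L_A/\Lambda$ epochs are completed. So on every sequence

$$L\le L_A+(r+\tfrac12)(1+L_A/\Lambda).$$

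If $n=\Lambda/(r+\frac12)$ is at least 1, this gives $\Lambda/n+V_n\le2r+1$. Otherwise $\Lambda+V_1\lesssim\Lambda<r+\frac12$. This proves (4.1), and (a) follows from Theorem 3.4.

For (b), we first show that

$$V_n(\mathcal B_D)\asymp G(n):=d^2\log(1+nD/d^2)+\min(n,d)D.$$

The upper bound follows from Theorem 2.4 and the concavity of the logarithm. For the lower bound, let $s=\lfloor d/4\rfloor$ and choose $x<1$ with $h(x)=D/s$. Apply (3.2) to the spectrum with $s$ eigenvalues equal to $x$ and the rest equal to 1.

It remains to minimize $\Lambda/n+G(n)$. The choices $n=\sqrt{\Lambda/D}$ and $n=1+\Lambda/d^2$ give the two upper bounds. If $n\le\max(d,d^2/D)$, then $G(n)\gtrsim nD$, so $\Lambda/n+G(n)\gtrsim\sqrt{D\Lambda}$. Otherwise put $u=nD/d^2>1$ and $w=D\Lambda/d^4$. Since $w/u\ge\log(1+w/u)$,

$$\Lambda/n+G(n)=dD+d^2\big(\log(1+u)+w/u\big)\ge dD+d^2\log(2+w).\qquad\square$$

For $D$ much larger than $d$, part (b) shows three regimes. The regret grows as $\sqrt{D\Lambda}$ until $\Lambda\approx d^2D$. It then stays of order $dD$ until $\log(D\Lambda/d^4)$ reaches order $D/d$, and grows logarithmically after that.

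**Conclusions:** Under the squared loss, the LogDet term in the LEGO bound can be replaced by $\Psi_n$, with any leading constant $1+1/n$ and no norm assumptions. For $d\ge4$ and the best scale of the reference matrix, this term is optimal up to absolute constants at every spectrum. We have not optimized those constants, and we leave open whether a polynomial-time learner can attain the same bound.
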